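\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Accelerated Proximal Bundle Method with Optimal Dependence on the Number of Smooth Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fersztand and Sun showed that a proximal bundle method (PBM) can minimize a smooth convex function in $\cO(\epsilon^{-1/2}\log(1/\epsilon))$ iterations. Later work removed the logarithm and extended acceleration to the maximum of $q$ smooth functions, at the price of a factor $q$. We show that the correct factor is $\sqrt q$. Our variant of the PBM minimizes the maximum of $q$ convex $L$-smooth functions in $\cO(\sqrt{qLR^2/\epsilon})$ oracle calls, plus $q$ times a logarithm, where $R$ bounds the initial distance to a solution. Each call returns one value and one arbitrary subgradient. The method is given neither the pieces, nor their number, nor the accuracy $\epsilon$. The same bound holds for a larger class, which contains convex compositions with exponentially many pieces. The leading term is optimal among deterministic methods, already for maxima of quadratics. Under quadratic growth with modulus $\mu$, we reduce the best known factor in the linear rate from $q\sqrt{L/\mu}$ to $q+\sqrt{qL/\mu}$.
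\end{abstract}

\section{Introduction}

\subsection{Problem setup}
We study bundle methods for
\begin{equation}\label{pb}
f^*=\min_{x\in\R^n} f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and has a minimizer $x^*$. At a point $y$, the oracle returns $f(y)$ and some $g\in\partial f(y)$.

If $f$ is $L$-smooth, a cut that is nearly tight at $x$ has a slope close to $\nabla f(x)$. We only ask that the slope be close to a low-dimensional subspace, which is unknown and may change with $x$.

\begin{definition}\label{def:regular}
Let $q\ge1$ be an integer and $L>0$. The function $f$ is \emph{$(q,L)$-regular} if for every $x\in\R^n$ there is a linear subspace $V(x)$ of dimension at most $q$ such that
\[
\dist^2(g,V(x))\le 2L\big(f(x)-f(y)-\langle g,x-y\rangle\big)
\qquad\forall y\in\R^n,\ \forall g\in\partial f(y).
\]
\end{definition}

\begin{proposition}\label{prop:comp}
Let $h:\R^q\to\R$ be convex and $F:\R^n\to\R^q$ be continuously differentiable. Suppose that $\langle p,F(\cdot)\rangle$ is convex and $L$-smooth for every subgradient $p$ of $h$. Then $h\circ F$ is convex and $(q,L)$-regular.
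\end{proposition}

The proof is in Appendix~\ref{app:comp}. The following functions are therefore $(q,L)$-regular.
\begin{itemize}
\item Every convex $L$-smooth function, with $q=1$.
\item The maximum of $q$ convex $L$-smooth functions $f_j$. The same holds for the smooth approximation $\eta\log\sum_j e^{f_j/\eta}$, for every $\eta>0$.
\item An exact penalty $f_0+\sum_{j=1}^{q-1}\max\{f_j,0\}$, where $f_j$ is convex and $L_j$-smooth, with $L=\sum_jL_j$. It can have $2^{q-1}$ smooth pieces.
\item The sum of a convex $L$-smooth function and a convex piecewise linear function whose slopes span a space of dimension $q-1$.
\end{itemize}

\subsection{Motivation}
D\'iaz and Grimmer \cite{DG} and Liang and Monteiro \cite{LM} asked whether the PBM can be accelerated. Fersztand and Sun \cite{FS} gave a positive answer for smooth objectives. Their main theorem is an $\cO(\epsilon^{-1/2}\log(1/\epsilon))$ bound for a method that knows the smoothness constant. Liao, Madden and Zheng \cite{LMZ} then obtained the optimal order $\cO(\epsilon^{-1/2})$.

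Bundle methods are mostly applied to functions with kinks, so it is natural to ask how much of this rate survives when $f$ is assembled from $q$ smooth functions that the oracle does not reveal. The strongest answer we know is due to Lin and Zhang \cite{LZ1,LZ2}. Under quadratic growth with modulus $\mu$, their accelerated PBM with a budget of $q$ cuts needs
\begin{equation}\label{eq:LZ}
\cO\Big(q\big(1+\sqrt{L/\mu}\big)\log\Big(2+\frac{\|g_0\|^2}{\mu\epsilon}\Big)\Big)
\end{equation}
oracle calls, where $g_0$ is the first subgradient \cite[Theorem 5.1]{LZ2}. This is $q$ times the smooth rate. The same factor appears when the pieces are known, since Nesterov's minimax method \cite[Section 2.3]{Nes} evaluates $q$ gradients at each accelerated step. We prove that $\sqrt q$ is both sufficient and necessary.

\subsection{Contribution}
\begin{enumerate}
\item We give an accelerated PBM that solves \eqref{pb} for every $(q,L)$-regular function in
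\[
\cO\Big(\sqrt{qLR^2/\epsilon}+q\log\big(2+GR/\epsilon\big)+q\log(R/r)\Big)
\]
oracle calls (Theorem~\ref{thm:main}). Its parameters are $L$ and an arbitrary length $r>0$. Here $R=\max\{r,\|x_0-x^*\|\}$, and $G$ is a local Lipschitz constant. For $q=1$ this gives the main theorem of \cite{FS} without the logarithmic factor, a case already settled in \cite{LMZ}. To our knowledge, the dependence on $q$ is new.
\item We prove that deterministic methods need $\Omega(\sqrt{qLR^2/\epsilon})$ calls on maxima of $q$ convex quadratics whenever $LR^2/\epsilon>8q$ (Theorem~\ref{thm:lower}).
\item Under quadratic growth we obtain the bound $\cO\big((q+\sqrt{qL/\mu})\log(2+G^2/(\mu\epsilon))\big)$ (Theorem~\ref{thm:qg}). For finite maxima and $L\ge\mu$, the factor in front of the logarithm improves on \eqref{eq:LZ} by the order $\min\{\sqrt q,\sqrt{L/\mu}\}$.
\end{enumerate}
As in \cite{FS}, we count oracle calls and assume that a convex subproblem is solved exactly between calls. Our subproblem is more expensive than theirs, because it has a matrix variable.

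\subsection{Related work}
\paragraph{Accelerated bundle methods}
Rates for the classical PBM are given in \cite{Kiw,DG,LM}. Lan \cite{Lan} accelerated the level method of \cite{LNN} by querying a convex combination of the best point and the solution of the subproblem. We use the same device. Accelerated PBMs for smooth objectives appear in \cite{FS,LMZ,ZYYW}, and accelerated bundle methods that adapt to H\"older smoothness and growth appear in \cite{JTZ,LZ2}. Fersztand and Sun build the inequality that characterizes smooth convex functions into their subproblem. We build in the weaker inequality of Definition~\ref{def:regular}.

\paragraph{Objectives with unknown smooth pieces}
Han and Lewis \cite{HL} proved local linear convergence of a multipoint method on finite maxima. Global rates for bundle methods were obtained by Zhang and Sra \cite{ZS} and accelerated by Lin and Zhang \cite{LZ1,LZ2}. The class in \cite{LZ2} is defined by a cover of the domain by $q$ sets, on each of which a quadratic upper bound holds. Both their class and ours contain the maxima of $q$ smooth convex functions, and our comparison concerns this case. We make no claim about general covers. On the other hand, Definition~\ref{def:regular} allows any number of pieces and any choice of subgradient at a kink.

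\paragraph{Cutting planes and ellipsoids}
Our matrix variable is a regularized form of the inscribed ellipsoid of Tarasov, Khachiyan and Erlikh \cite{TKE}. Measuring progress by a log-determinant is standard in that literature \cite{Vai,LSW}, and homogeneous variables were used by Nesterov and Vial \cite{NV}. Bubeck and Lee \cite{BL} combined volumetric centers with first-order methods. Recent work interpolates between acceleration and localization as the ambient dimension varies \cite{AllDim}, or adapts a cutting-plane method to the dimension of the subspace discovered during the run \cite{Gla}. In our setting the subgradients may span all of $\R^n$, and the subspace $V(x)$ moves with the iterate. The form $q+\sqrt{qL/\mu}$ is familiar from randomized methods for finite sums \cite{LMH}; our method is deterministic.

\subsection{The proximal bundle method}
Given cuts $\ell_i\le f$, $i\in\cI$, and a current point $x$, the classical PBM computes
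\[
z=\argmin_u\ \max_{i\in\cI}\ell_i(u)+\frac\rho2\|u-x\|^2
\]
and adds the cut at $z$. If $f$ decreases by a fixed fraction of the predicted amount $f(x)-\max_i\ell_i(z)$, then $z$ replaces $x$. This is a \emph{serious step}. Otherwise $x$ is kept, which is a \emph{null step}. We keep the cuts and this type of test. As in \cite{Lan,LZ2}, our proximal term is centered at an anchor that does not follow $x$.

\paragraph{Paper overview}
Section~\ref{sec:main} presents the algorithm, studies its subproblem, analyzes serious and null steps, and ends with the convergence rate and the lower bound. Section~\ref{sec:qg} treats quadratic growth.

\subsection{Definitions and notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The \emph{cut} at $y$ is $\ell(u)=f(y)+\langle g,u-y\rangle$, and $g$ is its \emph{slope}. A point $x$ is \emph{$\epsilon$-optimal} if $f(x)-f^*\le\epsilon$. For $t>0$ and a symmetric matrix $B\succ0$, let
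\[
\omega(t)=t-1-\log t\ge0,\qquad
\psi(B)=\tfrac12\tr(B^2-I)-\log\det B=\tfrac12\tr\omega(B^2)\ge 0 .
\]

\section{Accelerated PBM for regular objectives}\label{sec:main}

\subsection{Algorithm description}
A \emph{level penalty} is a $C^1$ function $\theta:(0,\infty)\to\R$ for which $M_\theta(s):=-s\theta'(s)$ is positive and nonincreasing. Such a function is convex and decreasing in $\log s$, and hence
\begin{equation}\label{eq:tangent}
\theta(s')\ge\theta(s)-M_\theta(s)\log(s'/s)\qquad\forall s,s'>0 .
\end{equation}
The algorithm uses
\[
\theta_\kappa(s)=\kappa\,(1/s-\log s),\qquad M_{\theta_\kappa}(s)=\kappa\,(1+1/s).
\]
Another penalty will be needed only for the analysis in Section~\ref{sec:qg}.

Consider cuts $\ell_i$ with slopes $g_i$, $i\in\cI$, a current point $x$, an anchor $c$, and a length $r>0$. Put
\[
\sigma_i(v,\tau)=\tau\big(f(x)-\ell_i(c)\big)-\langle g_i,v\rangle,
\qquad b_i=2\sqrt{L\big(f(x)-\ell_i(x)\big)} .
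\]
The subproblem, in the variables $v\in\R^n$, $\tau>0$, $\lambda>0$ and symmetric $B\succ0$, is
\begin{equation}\label{sub}
\begin{aligned}
\min\quad&\tfrac12\|v\|^2+\tfrac12r^2\tau^2+\theta(\lambda\tau/L)+\psi(B)\\
\text{s.t.}\quad&\lambda\le\sigma_i(v,\tau),\qquad \|Bg_i\|\le\sigma_i(v,\tau)+b_i\qquad\forall i\in\cI .
\end{aligned}
\end{equation}
This is a convex program, because $\log\lambda+\log\tau$ is concave.

To interpret it, set $z=c+v/\tau$, $\rho=\tau^2$ and $\Delta=\lambda/\tau$, so that $\sigma_i=\tau(f(x)-\ell_i(z))$. The first term of the objective is the proximal term $\frac\rho2\|z-c\|^2$, with $\rho$ now a variable. The first constraints say that the model predicts a decrease of at least $\Delta$ at $z$. The second constraints say that $\ell_i\le f(x)+b_i/\tau$ on the ellipsoid $\{z+Bu/\tau:\|u\|\le1\}$.

\begin{algorithm}[ht]
\caption{Accelerated PBM with an inscribed ellipsoid}\label{alg}
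\begin{algorithmic}[1]
\Require $x_0\in\R^n$, $L>0$, $r>0$
\State Set $c=x_0$ and $\kappa=1$, and let the bundle consist of the cut at $x_0$
\For{$k\ge0$}
\State Solve \eqref{sub} with $x=x_k$ and $\theta=\theta_\kappa$; if it is infeasible, return $x_k$ \label{line:solve}
\State \textbf{if} $\tr(I-B^2)>\kappa/10$ \textbf{then} $\kappa\gets2\kappa$ and go to line \ref{line:solve} \label{line:double}
\State $z\gets c+v/\tau$, \quad $\Delta\gets\lambda/\tau$, \quad $\beta\gets\lambda\tau/(\lambda\tau+2L)$
\State Call the oracle at $y=(1-\beta)x_k+\beta z$ and add the cut to the bundle
\If{$f(y)\le f(x_k)-\beta\Delta/2$}
\State $x_{k+1}\gets y$ \Comment{(serious step)}
\Else
\State $x_{k+1}\gets x_k$ \Comment{(null step)}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main ideas behind the algorithm}
\paragraph{Progress at every call}
The factor $q$ in \eqref{eq:LZ} comes from a pigeonhole argument: two out of $q+1$ queries lie in the same piece, and only this pair is shown to make progress. We show instead that every call raises the optimal value of \eqref{sub} by an absolute constant. A steep cut may hardly move $z$, but then it shrinks the ellipsoid, and $\psi$ records this.

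\paragraph{Tolerances that hide the curvature}
If the ellipsoid had to respect every cut, it would shrink in every direction in which the slopes vary. By Definition~\ref{def:regular}, the tolerance $b_i$ exceeds the component of $g_i$ orthogonal to $V(x)$ by a factor $\sqrt2$. As a result, the ellipsoid shrinks in only $\cO(q)$ directions. This is the only use of regularity, and line~\ref{line:double} can check it without knowing $q$.

\paragraph{Moving without starting over}
A serious step may enlarge the tolerances, and thereby lower the optimal value by $\cO(\tr(I-B^2))$. The decrease of $f(x)$ raises it by $\Omega(\kappa)$. Line~\ref{line:double} makes the second effect dominate. As long as $x$ is not $\epsilon$-optimal, the optimal value stays in an interval of length $\cO(\sqrt{\kappa LR^2/\epsilon})$, up to a logarithmic term. The rate follows because $\kappa=\cO(q)$.

\subsection{Properties of the subproblem}
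In this subsection, $\theta$ is any level penalty. For a solution $(v,\tau,\lambda,B)$ of \eqref{sub} we write
\[
\xi=(v,r\tau),\quad s=\frac{\lambda\tau}{L},\quad M=M_\theta(s),\quad d=\tr(I-B^2),\quad
\sigma_i=\sigma_i(v,\tau),\quad w_i=\|Bg_i\| .
\]
For another point $(v',\tau',\lambda',B')$, the quantities $\xi'$, $s'$ and $\sigma_i'$ are defined in the same way, with the same $x$, $c$ and $r$.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
If \eqref{sub} is infeasible, then $x$ minimizes $f$. Otherwise it has a unique solution, and there are numbers $\pi_i,\nu_i\ge0$ with the following properties. If $\pi_i>0$, then $\sigma_i=\lambda$. If $\nu_i>0$, then $w_i=\sigma_i+b_i\ge\lambda$, and we let $u_i=Bg_i/w_i$. With the sums restricted to positive multipliers,
\begin{align}
\lambda\sum_i\pi_i&=M,\label{kkt1}\\
B^2+\sum_i\nu_iu_iu_i^\top&=I,\label{kkt2}\\
\langle\xi,\xi'\rangle&=M\frac{\tau'}{\tau}+\sum_i\pi_i\sigma_i'+\sum_i\nu_i\frac{\sigma_i'}{w_i}
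\qquad\forall(v',\tau')\in\R^{n+1}.\label{kkt3}
\end{align}
Consequently $B\preceq I$, $d=\sum_i\nu_i$, and $\|\xi\|^2\le2M+d$.
\end{lemma}

\begin{proof}
The problem is feasible exactly when some $z$ satisfies $\max_i\ell_i(z)<f(x)$, and then it is strictly feasible, with $\lambda$ and $B$ small. If there is no such $z$, then $f\ge\max_i\ell_i\ge f(x)$ everywhere.

On the feasible set, $\lambda$ and $\tau$ are at most a constant times $\|\xi\|$. Also $\theta(s)\ge\theta(1)-M_\theta(1)\log s$. Hence the feasible sublevel sets are compact subsets of the domain, and a solution exists. It is unique because the objective is strictly convex in $(v,\tau,B)$ and every solution has $\lambda=\min_i\sigma_i$.

Let $\pi_i$ and $\gamma_i$ be Lagrange multipliers for the two families of constraints, and put $\nu_i=\gamma_iw_i$. If $\gamma_i>0$, then $w_i=\sigma_i+b_i\ge\lambda>0$, so the constraint is differentiable at the solution. Stationarity in $\lambda$ is \eqref{kkt1}. Stationarity in $(v,\tau)$ is \eqref{kkt3}, because each $\sigma_i$ is linear. Stationarity in the symmetric matrix $B$ reads $BS+SB=0$, where
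\[
S=I-B^{-2}+\sum_i\nu_i\frac{g_ig_i^\top}{w_i^2}.
\]
Since $B\succ0$, this forces $S=0$, which is \eqref{kkt2}. The trace of \eqref{kkt2} gives $d=\sum_i\nu_i$. Finally, \eqref{kkt3} with $\xi'=\xi$ gives $\|\xi\|^2=2M+\sum_i\nu_i\sigma_i/w_i\le2M+d$.
\end{proof}

\begin{lemma}[The ellipsoid shrinks in few directions]\label{lem:dim}
If $f$ is $(q,L)$-regular, then $d\le2q$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto $V(x)^\perp$. If $\nu_i>0$, Definition~\ref{def:regular} gives $\|Pg_i\|^2\le b_i^2/2\le w_i^2/2$. We have $I-B^2\preceq I$ and, by \eqref{kkt2},
\begin{equation}\label{eq:Binv}
I-B^2\preceq B^{-2}-I=\sum_i\nu_i\frac{g_ig_i^\top}{w_i^2}.
\end{equation}
Use the first bound on $V(x)$ and the second on $V(x)^\perp$. This yields
\[
d\le q+\sum_i\nu_i\frac{\|Pg_i\|^2}{w_i^2}\le q+\frac d2 .\qedhere
\]
\end{proof}

To compare consecutive subproblems, we associate with any point $(v',\tau',\lambda',B')$ of the domain, feasible or not, its \emph{gain}
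\begin{equation}\label{eq:gain}
J=\tfrac12\|\xi'\|^2-\tfrac12\|\xi\|^2-M\log(s'/s)+\psi(B')-\psi(B).
\end{equation}
By \eqref{eq:tangent}, the objective at that point is at least the optimal value plus $J$.

\begin{lemma}[Decomposition of the gain]\label{lem:gain}
Let $a=\lambda'/\lambda$, $t=\tau'/\tau$, $X=(B^{-1}B'^2B^{-1})^{1/2}$ and $Y=X-I$. For $\nu_i>0$, let
\[
\zeta_i=\frac{\sigma_i'-\sigma_i}{w_i}-\langle u_i,Yu_i\rangle .
\]
Then $\zeta_i\ge(\sigma_i'+b_i-\|B'g_i\|)/w_i$, and
\begin{equation}\label{eq:decomp}
J\ge\tfrac12\|\xi'-\xi\|^2+M\omega(a)+M\omega(t)+\tr\omega(X)+\sum_i\pi_i(\sigma_i'-\lambda')+\sum_i\nu_i\zeta_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $B'^2=BX^2B$, we have $\|B'g\|=\|XBg\|$ for every $g$. Thus $\|B'g_i\|\ge w_i(1+\langle u_i,Yu_i\rangle)$. Together with $w_i=\sigma_i+b_i$, this proves the bound on $\zeta_i$.

By \eqref{kkt3}, \eqref{kkt1} and complementary slackness,
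\[
\langle\xi,\xi'-\xi\rangle=M(t-1)+M(a-1)+\sum_i\pi_i(\sigma_i'-\lambda')+\sum_i\nu_i\frac{\sigma_i'-\sigma_i}{w_i}.
\]
By \eqref{kkt2},
\[
\psi(B')-\psi(B)=\tr(B^2Y)+\tfrac12\tr(B^2Y^2)-\log\det X
\ge\tr\omega(X)-\sum_i\nu_i\langle u_i,Yu_i\rangle .
\]
Insert both relations in \eqref{eq:gain}, using $s'/s=at$ and $\frac12\|\xi'\|^2-\frac12\|\xi\|^2=\frac12\|\xi'-\xi\|^2+\langle\xi,\xi'-\xi\rangle$.
\end{proof}

We call a solution \emph{accepted} if it passes line~\ref{line:double} of Algorithm~\ref{alg}. An accepted solution satisfies
\begin{equation}\label{eq:acc}
M=\kappa(1+1/s)\ge\kappa\ge1,\qquad d\le\kappa/10,\qquad\|\xi\|^2\le2.1M,\qquad\beta=\frac{s}{s+2}.
\end{equation}
In the next two subsections, $x=x_k$ and the gain is measured from the accepted solution of iteration $k$. The \emph{next subproblem} is \eqref{sub} with $x_{k+1}$ and the enlarged bundle.

\subsection{Progress at a serious step}

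\begin{lemma}\label{lem:serious}
After a serious step, every feasible point of the next subproblem has gain $J\ge\kappa/13$.
\end{lemma}

\begin{proof}
Let $b_i^+$ be the tolerance of an old cut at the new point $y$. Since $f(y)\le f(x)$,
\[
f(y)-\ell_i(y)\le(1-\beta)\big(f(x)-\ell_i(x)\big)+\beta\sigma_i/\tau .
\]
Using $\beta\le\lambda\tau/(2L)$ and $\lambda\le\sigma_i$, we get $(b_i^+)^2\le b_i^2+2\sigma_i^2$. Hence $b_i^+\le b_i+\sqrt2\,\sigma_i$.

In the next subproblem, $\sigma_i'$ is replaced by $\sigma_i'-\tau'(f(x)-f(y))$, which is at most $\sigma_i'-t\beta\lambda/2$. Feasibility therefore implies
\[
\sigma_i'-\lambda'\ge t\beta\lambda/2,\qquad\|B'g_i\|\le\sigma_i'+b_i+\sqrt2\,\sigma_i .
\]
The second inequality gives $\zeta_i\ge-\sqrt2$ whenever $\nu_i>0$. From \eqref{eq:decomp} and \eqref{kkt1},
\[
J\ge M\omega(t)+t\beta M/2-\sqrt2\,d .
\]
By \eqref{eq:acc}, $\beta M=\kappa(s+1)/(s+2)\ge\kappa/2$. The minimum of $\omega(t)+t/4$ over $t>0$ is $\log(5/4)$. Thus
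\[
J\ge\kappa\big(\log(5/4)-\sqrt2/10\big)\ge\kappa/13 .\qedhere
\]
\end{proof}

\subsection{Progress at a null step}

\begin{lemma}\label{lem:null}
After a null step, every feasible point of the next subproblem has gain $J>2^{-10}$.
\end{lemma}

\begin{proof}
Let $\delta=1/16$ and suppose that $J\le\delta^2/4=2^{-10}$. We first show that the new point is close to the old solution, and then that it cannot satisfy the constraints of the new cut.

The old constraints are unchanged, so every term on the right of \eqref{eq:decomp} is nonnegative, and so is every $\zeta_i$. We have $\omega(u)\ge(u-1)^2/4$ for $0<u\le2$ and $\omega(u)>1/4$ for $u>2$. As $M\ge1$, it follows that
\begin{equation}\label{eq:small}
\|v'-v\|\le\frac{\delta}{\sqrt2},\quad|a-1|\le\delta,\quad\sqrt M\,|t-1|\le\delta,\quad\|Y\|_F\le\delta,\quad\sum_i\nu_i\zeta_i\le\frac{\delta^2}{4}.
\end{equation}
Put $p=B^{-1}(v'-tv)$. For any cut, old or new, with slope $g$, the definition of $\sigma$ gives
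\begin{equation}\label{eq:shift}
\sigma'=t\sigma-\langle Bg,p\rangle .
\end{equation}
For $\nu_i>0$ this means that
\begin{equation}\label{eq:up}
\langle u_i,p\rangle=(t-1)\frac{\sigma_i}{w_i}-\zeta_i-\langle u_i,Yu_i\rangle,\qquad\text{where }0<\frac{\sigma_i}{w_i}\le1 .
\end{equation}
By \eqref{kkt2},
\[
\|p\|^2=\|Bp\|^2+\sum_i\nu_i\langle u_i,p\rangle^2,\qquad\sum_i\nu_i\|Yu_i\|^2\le\|Y\|_F^2 .
\]
In the first sum, replace one factor $\langle u_i,p\rangle$ by the right side of \eqref{eq:up}. Bound the first and third resulting terms by the Cauchy--Schwarz inequality with weights $\nu_i$, and the second by $|\langle u_i,p\rangle|\le\|p\|$. Since $\|Bp\|\le\|p\|$, we obtain
\[
\|p\|^2\le\|p\|\Big(\|Bp\|+|t-1|\sqrt d+\sum_i\nu_i\zeta_i+\|Y\|_F\Big).
\]
Moreover $\|Bp\|\le\|v'-v\|+|t-1|\,\|v\|$. So \eqref{eq:acc} and \eqref{eq:small} give
\[
\|p\|\le\Big(\tfrac1{\sqrt2}+\sqrt{2.1}+\sqrt{0.1}+\tfrac\delta4+1\Big)\delta\le4\delta=\tfrac14 .
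\]

Now let $\ell$ be the new cut, with slope $g$, associated quantities $\sigma$, $\sigma'$, $b$, and $w=\|Bg\|$. The test failed, so
\[
(1-\beta)\frac{b^2}{4L}+\beta\frac\sigma\tau=f(x)-\ell(y)=f(x)-f(y)<\frac{\beta\lambda}{2\tau}.
\]
Because $(1-\beta)/\beta=2L/(\lambda\tau)$, this reads $\sigma<\lambda/2-b^2/(2\lambda)$. Maximizing a concave quadratic in $b$, we deduce
\[
t\sigma\le\frac{t\lambda}2\le\frac{17}{32}\lambda,\qquad
t\sigma+b\le\frac\lambda2\Big(t+\frac1t\Big)\le1.01\lambda .
\]
By \eqref{eq:shift}, $\sigma'\le t\sigma+w/4$. The two constraints of the new cut then give
\[
\tfrac{15}{16}\lambda\le\lambda'\le\sigma'\le\tfrac{17}{32}\lambda+\tfrac14w,
\qquad
\tfrac{15}{16}w\le\|XBg\|=\|B'g\|\le\sigma'+b\le1.01\lambda+\tfrac14w .
\]
The first chain implies $w\ge\frac{13}8\lambda$ and the second implies $w<\frac32\lambda$. This is a contradiction.
\end{proof}

\subsection{Overall convergence rate}
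It remains to bound the optimal value from both sides. We begin with a computable bound on the optimality gap.

\begin{lemma}\label{lem:cert}
Suppose that $R\ge r$ and that $\|x^*-c\|\le R$ for some minimizer $x^*$. For an accepted solution, let $E=\lambda\sqrt{5/M}$. Then
\[
f(x)-f^*\le RE,\qquad\tau\ge\sqrt{M/5}\,/R,\qquad\|z-c\|\le3R .
\]
\end{lemma}

\begin{proof}
Apply \eqref{kkt3} with $v'=x^*-c$ and $\tau'=1$. Then $\|\xi'\|\le\sqrt2R$ and $\sigma_i'=f(x)-\ell_i(x^*)\ge f(x)-f^*\ge0$. With \eqref{kkt1} and \eqref{eq:acc},
\[
\frac M\tau+\frac M\lambda\big(f(x)-f^*\big)\le\sqrt2R\|\xi\|\le R\sqrt{5M}.
\]
This proves the first two claims. It also gives $\|z-c\|\le\|\xi\|/\tau\le\sqrt2R\|\xi\|^2/M\le3R$.
\end{proof}

\begin{lemma}\label{lem:range}
In the setting of Lemma~\ref{lem:cert}, let $\Phi$ be the optimal value of \eqref{sub}, and suppose that all slopes in the bundle have norm at most $G$.
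\begin{enumerate}
\item[(a)] If the bundle contains a cut at $c$ and $f(x)\le f(c)$, then
\[
\Phi\ge\kappa-\kappa\log\frac{\kappa G}{rL}.
\]
\item[(b)] If $RE>\epsilon$, then with $Q=LR^2/\epsilon$ we have $M<\kappa+\sqrt{5\kappa Q}$ and
\[
\Phi\le1.05\kappa+5\sqrt{\kappa Q}+\kappa\log\frac{5Q}\kappa+\frac\kappa{10}\log\Big(1+\frac{GR}\epsilon\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cut at $c$ gives $\lambda\le G\|v\|$, so $s\le G\|v\|\tau/L\le\frac12\|\xi\|^2G/(rL)$. Hence
\[
\Phi\ge\tfrac12\|\xi\|^2-\kappa\log\big(\tfrac12\|\xi\|^2\big)-\kappa\log\frac G{rL}.
\]
The claim follows from $u-\kappa\log u\ge\kappa-\kappa\log\kappa$.

(b) We have $\lambda>\epsilon\sqrt{M/5}/R$ and $\tau\ge\sqrt{M/5}/R$, so $s>M/(5Q)\ge\kappa/(5Q)$. Since $M-\kappa=\kappa/s$, we get $(M-\kappa)^2\le M(M-\kappa)<5\kappa Q$. Therefore
\[
\tfrac12\|\xi\|^2+\theta_\kappa(s)\le2.05M-\kappa-\kappa\log s\le1.05\kappa+5\sqrt{\kappa Q}+\kappa\log\frac{5Q}\kappa .
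\]
Next, \eqref{eq:Binv}, $w_i\ge\lambda$ and $5d\le M$ give
\[
\|B^{-2}\|\le1+dG^2/\lambda^2\le1+G^2R^2/\epsilon^2 .
\]
Apply $\omega(u)\le(1-u)\log(1/u)$ to the eigenvalues $u\in(0,1]$ of $B^2$. This yields
\[
\psi(B)\le\frac d2\log\|B^{-2}\|\le\frac\kappa{10}\log\Big(1+\frac{GR}\epsilon\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be $(q,L)$-regular, and run Algorithm~\ref{alg} with this $L$ and any $r>0$. Let $R=\max\{r,\|x_0-x^*\|\}$, and let $G$ bound the norms of the subgradients of $f$ on the ball of radius $3R$ around $x_0$. For every $\epsilon>0$, the current point is $\epsilon$-optimal after at most
\[
2\cdot10^5\left(\sqrt{\frac{qLR^2}\epsilon}+q\,\Gamma\right)
\]
oracle calls, where $\Gamma=\log(5R/r)+\log(1+GR/\epsilon)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dim}, $\kappa$ is doubled only when $\kappa<20q$. So the algorithm is well defined and $\kappa<40q$ throughout. If it stops, it returns a minimizer by Lemma~\ref{lem:kkt}. By Lemma~\ref{lem:cert} and induction, all current points and all queries lie within $3R$ of $x_0$. Thus $G$ bounds every slope.

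Fix a value of $\kappa$. The iterations whose accepted solution uses this value and for which $f(x_k)-f^*>\epsilon$ are consecutive, because $\kappa$ and $f(x_k)$ are monotone. By Lemmas~\ref{lem:serious} and~\ref{lem:null} and by \eqref{eq:tangent}, the optimal value rises by at least $2^{-10}$ from each of them to the next.

In each of these iterations $RE>\epsilon$ by Lemma~\ref{lem:cert}, so both parts of Lemma~\ref{lem:range} apply. With $Q=LR^2/\epsilon$, the optimal values lie in an interval of length at most
\[
0.05\kappa+5\sqrt{\kappa Q}+\kappa\log\frac{5GR^2}{r\epsilon}+\frac\kappa{10}\log\Big(1+\frac{GR}\epsilon\Big)\le5\sqrt{\kappa Q}+1.15\,\kappa\Gamma,
\]
where we used $\Gamma\ge1$. There are therefore at most $2^{10}(5\sqrt{\kappa Q}+2\kappa\Gamma)$ such iterations.

Over the powers of two below $40q$, we have $\sum\sqrt\kappa\le22\sqrt q$ and $\sum\kappa\le80q$. Each iteration makes one oracle call, and there is one more call at $x_0$. Summing proves the theorem.
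\end{proof}

In the smooth case, the smoothness constant is the only input needed.

\begin{corollary}
Let $f$ be convex and $L$-smooth, and suppose that $x_0$ is not $\epsilon$-optimal. With $r=\|\nabla f(x_0)\|/L$, Algorithm~\ref{alg} finds an $\epsilon$-optimal point in $\cO(\sqrt{L\|x_0-x^*\|^2/\epsilon})$ oracle calls.
\end{corollary}

\begin{proof}
Here $q=1$, $r\le R=\|x_0-x^*\|$, and we may take $G=4LR$. Let $Q=LR^2/\epsilon$. From $\epsilon<\|\nabla f(x_0)\|R$ we get $1\le R/r<Q$. Thus $\Gamma\le\log(5Q(1+4Q))=\cO(\sqrt Q)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} can also improve on the bounds of \cite{FS,LMZ} for smooth objectives. The gradient of $\eta\log\sum_{j\le q}e^{f_j/\eta}$ has a Lipschitz constant that can grow like $1/\eta$, and those bounds then grow like $\eta^{-1/2}$. Our bound has no explicit dependence on $\eta$.
\end{remark}

The leading term of Theorem~\ref{thm:main} cannot be improved. The next result is proved in Appendix~\ref{app:lower}.

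\begin{theorem}\label{thm:lower}
Let $Q=LR^2/\epsilon>8q$, $T=\lceil\sqrt{Q/(8q)}\,\rceil-1$ and $n\ge2qT$. Then $qT\ge\sqrt{qQ/32}$. Consider any deterministic method that makes fewer than $qT$ oracle calls. There is a maximum of $q$ convex $L$-smooth quadratics on $\R^n$, with a minimizer at distance $R$ from $x_0$, on which the output of the method is not $\epsilon$-optimal. This holds for the oracle that returns the gradient of the first active piece.
\end{theorem}

These instances have $G\le4LR$. With $r=R$, Theorem~\ref{thm:main} solves them in $\cO(\sqrt{qQ}+q\log Q)$ calls. The two bounds thus agree up to an absolute constant as soon as $Q>8q$ and $Q\ge q\log^2q$.

\section{Accelerated PBM under quadratic growth}\label{sec:qg}

\subsection{Assumptions}
Let $X^*$ be the set of minimizers. In addition to $(q,L)$-regularity, we assume that for a known $\mu>0$,
\begin{equation}\label{eq:qg}
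f(x)-f^*\ge\frac\mu2\dist^2(x,X^*)\qquad\forall x\in\R^n .
\end{equation}
Let $g_0\ne0$ be the subgradient returned at $x_0$, and put $r_0=2\|g_0\|/\mu$. In this section, $G$ bounds the norms of the subgradients on the ball of radius $6r_0$ around $x_0$.

\subsection{Algorithm description}
Run Algorithm~\ref{alg} with $r=r_0$, and insert the following \emph{restart} after line~\ref{line:double}:
\begin{equation}\label{eq:restart}
\text{if }\lambda\sqrt{5/M}\le\mu r/8,\text{ then set }c\gets x_k\text{ and }r\gets r/2,\text{ and go to line~\ref{line:solve}.}
\end{equation}
The bundle and $\kappa$ are kept. This lets us pay the logarithmic term of Theorem~\ref{thm:main} once, rather than after every restart.

\subsection{Analysis of the algorithm}

\begin{theorem}\label{thm:qg}
If $f$ is $(q,L)$-regular and satisfies \eqref{eq:qg}, then Algorithm~\ref{alg} with the restart \eqref{eq:restart} finds an $\epsilon$-optimal point in
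\[
\cO\left(\Big(q+\sqrt{\frac{qL}\mu}\Big)\log\Big(2+\frac{G^2}{\mu\epsilon}\Big)\right)
\]
oracle calls, with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $c_j$ and $r_j=2^{-j}r_0$ be the anchor and the length after $j$ restarts. Put $\Lambda=\log(2+G^2/(\mu\epsilon))$.

\emph{Number of restarts.} We claim that $f(c_j)-f^*\le\mu r_j^2/2$, which by \eqref{eq:qg} implies $\dist(c_j,X^*)\le r_j$. For $j=0$, combine \eqref{eq:qg} with $f(x_0)-f^*\le\|g_0\|\dist(x_0,X^*)$. If the claim holds for $j$, then Lemma~\ref{lem:cert} applies with $R=r_j$. At the next restart it gives
\[
f(c_{j+1})-f^*\le r_jE\le\mu r_j^2/8=\mu r_{j+1}^2/2 .
\]
This proves the claim. The same lemma keeps all points within $3r_j$ of $c_j$ until that restart. In particular $\|c_{j+1}-c_j\|\le3r_j$, and all queries lie within $6r_0$ of $x_0$.

Let $N$ be the least $j\ge0$ with $\mu r_j^2/2\le\epsilon$. Then $N=\cO(\Lambda)$, and it suffices to count the oracle calls made while $j<N$. For these $j$ we have $\mu r_j>\sqrt{2\mu\epsilon}$.

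\emph{Range of the optimal value.} As before, $\kappa<40q$. Fix a value of $\kappa$, and consider the solutions that lead to an oracle call with this value. They do not trigger \eqref{eq:restart}, so Lemma~\ref{lem:range}(b) applies with $R=r_j$, with accuracy $\mu r_j^2/8$, and with $Q=8L/\mu$. Thus
\[
M<\bar M:=\kappa+\sqrt{40\kappa L/\mu}.
\]
Lemma~\ref{lem:range}(a) also applies, because every anchor is an earlier current point. Hence the last of these optimal values, reached after $j'$ restarts, exceeds the first, reached after $j$ restarts, by at most
\begin{equation}\label{eq:qgrange}
0.05\kappa+5\sqrt{\frac{8\kappa L}\mu}+\kappa\log\frac{40G}{\mu r_j}+\frac\kappa{10}\log\Big(1+\frac{8G}{\mu r_{j'}}\Big)=\cO\big(\sqrt{\kappa L/\mu}+\kappa\Lambda\big).
\end{equation}

\emph{A truncated penalty.} Solutions that trigger a restart may have a large $M$. To handle them, define $\bar s$ by $\kappa(1+1/\bar s)=\bar M$, and let
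\[
\bar\theta(s)=\begin{cases}\theta_\kappa(s),&s\ge\bar s,\\ \theta_\kappa(\bar s)-\bar M\log(s/\bar s),&s<\bar s.\end{cases}
\]
This is a level penalty with $M_{\bar\theta}\le\bar M$. Let $\bar\Phi$ be the optimal value of \eqref{sub} with $\theta=\bar\theta$.

A solution that leads to an oracle call has $s>\bar s$. It is a local, hence global, solution for $\bar\theta$ as well, so $\bar\Phi=\Phi$ there. Lemmas~\ref{lem:serious} and~\ref{lem:null} hold for every feasible point of the next subproblem. Together with \eqref{eq:tangent} for $\bar\theta$, they show that each oracle call raises $\bar\Phi$ by at least $2^{-10}$.

\emph{Cost of a restart.} In the variables $(z,\tau,\lambda,B)$, a restart does not change the feasible set. It only changes the term $\frac12\|\xi\|^2=\frac12\tau^2(\|z-c\|^2+r^2)$, and
\[
\|z-c_j\|^2+r_j^2\le2\|z-c_{j+1}\|^2+19r_j^2\le76\big(\|z-c_{j+1}\|^2+r_{j+1}^2\big).
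\]
By Lemmas~\ref{lem:kkt} and~\ref{lem:dim}, the solution for $\bar\theta$ after the restart has $\frac12\|\xi\|^2\le\bar M+q$. Using it as a feasible point for the problem before the restart shows that $\bar\Phi$ drops by at most $75(\bar M+q)$.

\emph{Conclusion.} Suppose that $N_\kappa$ restarts occur between the first and the last oracle call with the given $\kappa$. By \eqref{eq:qgrange}, the number of these calls is
\[
\cO\Big(\sqrt{\kappa L/\mu}+\kappa\Lambda+N_\kappa\big(q+\sqrt{qL/\mu}\big)\Big).
\]
Sum over the powers of two $\kappa<40q$, and use $\sum_\kappa N_\kappa\le N=\cO(\Lambda)$.
\end{proof}

\begin{remark}
The factor $\sqrt{qL/\mu}$ is necessary, up to the logarithm. As shown in Appendix~\ref{app:lower}, the instances of Theorem~\ref{thm:lower} satisfy \eqref{eq:qg} with $\mu=L/(4qT^2)$. Reducing their initial gap by a factor larger than $T$ takes at least $qT=\frac12\sqrt{qL/\mu}$ calls.
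\end{remark}

\section{Remarks and conclusion}

\paragraph{Knowing $q$ instead of $L$}
Lemma~\ref{lem:dim} is the only lemma that relates the parameter $L$ to $f$. If $q$ is known, one may fix $\kappa=20q$, start from any $L_0\le L$, and double the estimate of $L$ in line~\ref{line:double} in place of $\kappa$. The estimate stays below $2L$. Applying the count in the proof of Theorem~\ref{thm:main} to each of its values gives $\cO(\sqrt{qLR^2/\epsilon}+q\Gamma\log(2L/L_0))$ calls.

\paragraph{Bundle management and cost of the subproblem}
By \eqref{kkt3} and \eqref{eq:Binv}, $v$ lies in the span of the slopes and $B$ is the identity on its orthogonal complement. So \eqref{sub} reduces to a convex program whose size depends only on the number of cuts. Lemmas~\ref{lem:serious} and~\ref{lem:null} use only the new cut and the cuts with a positive multiplier. In Algorithm~\ref{alg}, all other cuts except the one at $x_0$ may therefore be discarded. The subproblem is still heavier than the quadratic programs of \cite{LMZ,LZ2}, and our constants are large. We claim no practical advantage over these methods.

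\paragraph{Conclusion}
The accelerated rate of the PBM extends from smooth functions to all $(q,L)$-regular functions, and its leading term grows by the optimal factor $\sqrt q$. Every convex function on $\R^q$ is $(q,L)$-regular for arbitrarily small $L$. In view of the classical lower bound of order $q\log(1/\epsilon)$ \cite{NY}, an additive logarithmic term must remain for the class as a whole. We do not know whether the logarithm is needed for finite maxima, nor whether the factor $\sqrt q$ can be reached with quadratic programming subproblems.

\appendix
\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}
Write $F_p=\langle p,F(\cdot)\rangle$, and let $h^*$ be the conjugate of $h$. The function $f=h\circ F$ is the supremum of the convex functions $F_p-h^*(p)$ over all subgradients $p$ of $h$, so it is convex.

Let $V(x)$ be the span of the gradients at $x$ of the $q$ components of $F$. By the chain rule \cite[Theorem 10.6]{RW}, every $g\in\partial f(y)$ has the form $g=\nabla F_p(y)$ with $p\in\partial h(F(y))$. The subgradient inequality for $h$ gives $f(x)-f(y)\ge F_p(x)-F_p(y)$. Hence
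\[
f(x)-f(y)-\langle g,x-y\rangle\ge F_p(x)-F_p(y)-\langle\nabla F_p(y),x-y\rangle\ge\frac1{2L}\|\nabla F_p(x)-g\|^2 .
\]
The last step is the standard inequality for convex $L$-smooth functions \cite[Theorem 2.1.5]{Nes}. Since $\nabla F_p(x)\in V(x)$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We place $q$ copies of Nesterov's chain quadratic \cite{Nes} on orthogonal subspaces, as is done for finite sums in \cite{AB}, and use a resisting oracle \cite{NY}.

Since $\sqrt{Q/(8q)}>1$, we have $\frac12\sqrt{Q/(8q)}\le T<\sqrt{Q/(8q)}$. In particular $qT\ge\sqrt{qQ/32}$. Assume $x_0=0$ and put $\alpha=R/\sqrt{qT}$. For $u\in\R^T$, with the convention $u_0=\alpha$, let
\[
\varphi(u)=\frac L8\sum_{t=1}^T(u_{t-1}-u_t)^2 .
\]
This function is convex and $L$-smooth, and it vanishes at $\alpha\mathbf 1$. If $u$ is supported on its first $t$ coordinates, then $\nabla\varphi(u)$ is supported on the first $t+1$. If $u_T=0$, the Cauchy--Schwarz inequality gives
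\[
\varphi(u)\ge\frac{L\alpha^2}{8T}=\frac{LR^2}{8qT^2}>\epsilon .
\]
Let $W=[W_1,\dots,W_q]$ have orthonormal columns, with $W_j\in\R^{n\times T}$, and set $f(x)=\max_j\varphi(W_j^\top x)$. The point $x^*=\alpha W\mathbf 1$ has norm $R$ and minimizes every piece. Thus $f^*=0$, and the subgradients on the ball of radius $3R$ have norm at most $4LR$.

The columns of each $W_j$ are chosen in order during the run. Each is a unit vector orthogonal to the columns already chosen and to all queries made so far, including the current one. At a query $y$, the coordinates of $W_j^\top y$ along the columns not yet chosen are therefore zero. So all values $\varphi(W_j^\top y)$ are determined, and so is the first active index $j$. The gradient $W_j\nabla\varphi(W_j^\top y)$ involves at most one further column of $W_j$, which is chosen at this moment.

After fewer than $qT$ queries, the last column of some $W_j$ has not been chosen. Choose all remaining columns orthogonal to the output $\hat x$ as well. This is possible because $n\ge2qT$. All answers agree with the resulting function $f$, and $f(\hat x)\ge L\alpha^2/(8T)>\epsilon$. This proves the theorem.

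For the remark in Section~\ref{sec:qg}, note that $f(0)=L\alpha^2/8$, so $f(\hat x)\ge f(0)/T$. Moreover $\|u-\alpha\mathbf 1\|^2\le T^2\sum_t(u_{t-1}-u_t)^2$. Bounding the maximum from below by the average gives
\[
f(x)\ge\frac L{8qT^2}\|W^\top x-\alpha\mathbf 1\|^2=\frac L{8qT^2}\dist^2(x,X^*).
\]
\qed

\end{document}
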